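# Exact Timescale Thresholds for Learning in Contracting Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**When a recurrent network learns while it runs, its weights must change slowly relative to its neurons. We determine exactly how slowly for contracting networks with given derivative bounds. Up to an explicit threshold, the gradient tends to zero from every initial state. Beyond it, there is a two-neuron network for which learning fails from almost every initial state. We also find the exact threshold for keeping the gradient estimate accurate at all times, and we show that each synapse can find an adequate rate on its own. For tanh networks with contraction rate $\beta$, the threshold is of order $\beta^{7/2}$, whatever the number of neurons.**

## 1 Introduction

A recurrent network that settles to an equilibrium can be trained without waiting for it to settle. In recurrent backpropagation (Almeida, 1987; Pineda, 1989), the neurons, the weights, and an adjoint system carrying the errors may all evolve at once. The weights then follow an out-of-date estimate of the gradient, and the outcome depends on the ratio $\tau$ of the neuronal time constant to that of the weights. Since $\tau$ is also the learning rate on the neurons' clock, one wants it to be large.

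Flynn (2015, theorem 4) proved that a fixed $\tau>0$ suffices when the network is contracting and has bounded first and second derivatives. If the neurons and the adjoint start near equilibrium, the relative error of the gradient estimate stays below a tolerance $\alpha<1/2$, so the objective converges and its gradient tends to zero. The resulting $\tau$ is of order $\beta^4$ in the contraction rate. It vanishes as the curvature of the network in its weights grows. It can also depend on the number of neurons, which that paper identifies as an obstacle to decentralized learning.

We replace this sufficient condition by exact ones. Our main result, theorem 2, gives a number $\tau^*$ such that gradient convergence is guaranteed if and only if $\tau\le\tau^*$. No warm-up is needed, and $\tau^*$ does not depend on the curvature in the weights. The bound on the relative error has its own exact threshold, which can be smaller by an arbitrary factor (theorem 3). We then remove the obstacle to decentralization in two ways. A rule in which each synapse observes only its own velocity works for every $\tau$ (theorem 4). For tanh networks with local weight bounds, the fixed choice $\tau=\beta^{7/2}/22$ works at every network size, and the exponent is optimal (theorem 5).

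Earlier analyses of this system used singular perturbations and were local (Riaza & Zufiria, 2003). Flynn (2020) treats discrete time, again with a warm-up and known constants. Explicit sufficient separations have also been obtained in feedback optimization, where the steady-state sensitivity is supplied to the controller (Hauswirth, Bolognani, Hug, & Dörfler, 2021), and for interconnected fixed-point iterations (Carnevale, Bastianello, Schenato, Notarstefano, & Carli, 2026).

Single-loop bilevel optimization concerns the discrete analog in which the forward system descends a strongly convex function. Convergence without a warm-up is known there (Dagréou, Ablin, Vaiter, & Moreau, 2022), and Ying, Wu, and Liao (2026) obtain outer steps of order $\beta^4$ in our notation. Thus the order of $\tau^*$ is familiar. To our knowledge, the exact thresholds, their converses, and the size-independent order $\beta^{7/2}$ for tanh networks are new.

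Several of our tools are borrowed. Comparing signals in mean square is the small-gain method (Zames, 1966). Lagrangians, in augmented form, serve as merit functions in one-shot design optimization (Hamdi & Griewank, 2010). Adapting a gain by accumulating a squared signal goes back to adaptive control (Willems & Byrnes, 1984) and underlies AdaGrad (Duchi, Hazan, & Singer, 2011). Yang, Ban, Huang, Ma, and Ji (2024) and Zhai, Yan, and Zhang (2025) use this idea in bilevel problems. Their methods use norms of whole gradient vectors and also adapt the inner rates, whereas ours acts synapse by synapse and leaves the neurons alone.

## 2 Optimization System

The network state $x\in\mathbb R^n$ is measured in an arbitrary norm $\|\cdot\|$, the adjoint row vector $y$ in the dual norm $\|\cdot\|_*$, and the weights $w\in\mathbb R^m$ in the Euclidean norm $|\cdot|$. Derivatives carry the induced norms, and $\mu(A)=\lim_{s\downarrow0}(\|I+sA\|-1)/s$ is the matrix measure.

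The dynamics $f(x,w)$ and the loss $g(x)$ are $C^2$. Let $\Omega$ be a nonempty closed convex set that is forward invariant for $\dot x=f(x,w(t))$ for every continuous $w(t)$. We always take $x(0)\in\Omega$. The choice $\Omega=\mathbb R^n$ is allowed.

**Assumption 1.** *On $\Omega\times\mathbb R^m$, $g$ is bounded below and, for six positive constants,*
$$\mu(D_xf)\le-\beta,\qquad \|D_wf\|\le b,\qquad \|D_x^2f\|\le L_{xx},$$
$$\|D^2_{xw}f\|\le L_{xw},\qquad \|D_xg\|_*\le G,\qquad \|D_x^2g\|\le L_g .$$

These are the hypotheses of Flynn's theorem without its bounds on $D_xf$ and $D_w^2f$. Put $e=yD_xf-D_xg$ and $h=yD_wf$. The optimization system is
$$\tau\dot x=f,\qquad \tau\dot y=e,\qquad \theta_k\dot w_k=h_k\quad(1\le k\le m). \tag{2.1}$$
Flynn's system has *fixed rates*, $\theta_k\equiv1$. We also consider *adaptive rates*,
$$\dot\theta_k=\dot w_k^2,\qquad \theta_k(0)>0. \tag{2.2}$$

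For frozen $w$, contraction gives the joint state $z=(x,y)$ a unique equilibrium $z^*(w)=(x^*,y^*)$. The objective is $J(w)=g(x^*(w))$, and implicit differentiation gives $h^*:=h(z^*(w),w)=-\nabla J(w)$. A start is *equilibrated* if $z(0)=z^*(w(0))$.

Our results are expressed through the constants
$$Y=\frac G\beta,\quad Q=L_g+YL_{xx},\quad R=YL_{xw},\quad P=\frac b\beta,\quad S=\frac{QP+R}{\beta},$$
and
$$\tau^*=\frac1{2PS}=\frac{\beta^4}{2b\,(b\beta L_g+bGL_{xx}+\beta GL_{xw})}. \tag{2.3}$$
The letter $c$ denotes finite constants that may depend on the network and the trajectory but not on time. Differential inequalities hold almost everywhere.

## 3 Stability Criteria

We use three standard facts (Desoer & Haneda, 1972). The function $\mu$ is convex. If $\mu(A)\le-\beta$, then $\|Au\|\ge\beta\|u\|$. If $\tau\dot u=A(t)u+F(t)$ with $\mu(A(t))\le-\beta$, then
$$\tau\tfrac{d}{dt}\|u\|\le-\beta\|u\|+\|F\|. \tag{3.1}$$
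The same statements hold for row vectors in the dual norm (Flynn, 2015, proposition 1).

The first result bounds the gradient error by the residuals $f$ and $e$. The second controls the velocities. Both are proved in the appendix.

**Proposition 1.** *At every state,*
$$\beta\|x-x^*\|\le\|f\|,\qquad \beta\|y-y^*\|_*\le\|e\|_*+Q\|x-x^*\|,$$
$$|h-h^*|\le P\|e\|_*+S\|f\|. \tag{3.2}$$
*If $D_w^2f$ is bounded, then $\nabla J$ is Lipschitz.*

**Proposition 2.** *For any $\tau>0$ and either choice of rates, solutions exist for all $t\ge0$, and $y,\dot x,\dot y,\dot w$ are bounded. Moreover, $\|y\|_*\le Y+ce^{-\beta t/\tau}$ and*
$$\tau\tfrac d{dt}\|\dot x\|\le-\beta\|\dot x\|+b|\dot w|, \tag{3.3}$$
$$\tau\tfrac d{dt}\|\dot y\|_*\le-\beta\|\dot y\|_*+Q\|\dot x\|+R|\dot w|+ce^{-\beta t/\tau}. \tag{3.4}$$
*One may take $c=0$ if $\|y(0)\|_*\le Y$.*

Write $[u]_t=(\int_0^t\|u\|^2)^{1/2}$, using the norm appropriate to $u$.

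**Proposition 3.** *For all $t$,*
$$[\dot x]_t^2\le P^2[\dot w]_t^2+c,\qquad [\dot y]_t^2\le S^2[\dot w]_t^2+c,$$
$$\int_0^t|\dot y\dot x|\le PS[\dot w]_t^2+c,\qquad [h-h^*]_t^2\le(\tau/\tau^*)^2[\dot w]_t^2+c .$$
*For an equilibrated start, $c=0$.*

**Proof.** The kernel $k(t)=(\beta/\tau)e^{-\beta t/\tau}$ has integral one on $[0,\infty)$. Integrating inequalities 3.3 and 3.4 gives
$$\|\dot x\|\le P\,k*|\dot w|+\epsilon_1,\qquad \|\dot y\|_*\le\beta^{-1}(QP\,k*k+R\,k)*|\dot w|+\epsilon_2. \tag{3.5}$$
The functions $\epsilon_i(t)$ decay exponentially, and they vanish for an equilibrated start. Since $\dot w$ is bounded, they contribute a bounded amount when we square and integrate. Young's convolution inequality now gives the first two claims. The third follows from
$$2|\dot y\dot x|\le (S/P)\|\dot x\|^2+(P/S)\|\dot y\|_*^2.$$
For the fourth, inequality 3.2 gives $|h-h^*|^2\le2\tau^2(P^2\|\dot y\|_*^2+S^2\|\dot x\|^2)$. ∎

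## 4 Optimization Criteria

We call a trajectory *successful* if $z-z^*(w)\to0$, the value $J(w(t))$ converges, and
$$\int_0^\infty|\nabla J(w(t))|^2\,dt<\infty. \tag{4.1}$$
Because $\dot w$ is bounded and $\nabla J$ is continuous, condition 4.1 makes every limit point of $w(t)$ stationary. If $D^2_wf$ is bounded, by however large a constant, the integrand is uniformly continuous and $\nabla J(w(t))\to0$.

Flynn obtains convergence from the *descent condition*
$$|h-h^*|\le\alpha|h|\quad\text{for all }t\ge0. \tag{4.2}$$
We use a criterion that needs to hold only on average.

**Theorem 1.** *Suppose a trajectory satisfies $\int_0^t|\dot y\dot x|\le K[\dot w]_t^2+c$ for all $t$. It is successful if the rates are fixed and $2\tau K<1$, or if the rates are adaptive.*

**Proof.** The Lagrangian $\mathcal L=g(x)-yf(x,w)=g(x)-\tau y\dot x$ is bounded below along the trajectory by proposition 2. Its partial derivatives in $x,y,w$ are $-e,-f,-h$, so
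$$\dot{\mathcal L}=-\sum_k\theta_k\dot w_k^2-2\tau\,\dot y\dot x. \tag{4.3}$$
Consequently,
$$\sum_k\int_0^t(\theta_k-2\tau K)\,\dot w_k^2\le c. \tag{4.4}$$
With fixed rates and $2\tau K<1$, this gives $\dot w\in L^2$. With adaptive rates, the left side is the increment of $\frac12\sum_k(\theta_k-2\tau K)^2$. Each $\theta_k$ is therefore bounded, and again $\dot w\in L^2$ by equation 2.2.

In both cases $h\in L^2$, and proposition 3 puts $\dot x$, $\dot y$, and $h-h^*$ in $L^2$. This proves condition 4.1. A convolution of two $L^2$ functions vanishes at infinity, so inequalities 3.5 give $\dot x,\dot y\to0$. Hence $z-z^*(w)\to0$ by proposition 1. Finally, $\dot{\mathcal L}$ is integrable, so $\mathcal L$ converges, and $\mathcal L-J(w)=g(x)-g(x^*)-\tau y\dot x\to0$. ∎

## 5 Timescale Selection

We can now state the main result. The converse parts of the next two theorems are proved in section 6.

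**Theorem 2.** *Fix the six constants of assumption 1, and use fixed rates.*

*(a) If $\tau<\tau^*$, every trajectory of every network satisfying assumption 1 is successful.*

*(b) If $\tau\le\tau^*$, every such trajectory satisfies condition 4.1. From an equilibrated start, for all $t$,*
$$\int_0^t|\nabla J(w)|^2\le\Big(1+\frac\tau{\tau^*}\Big)\big(J(w(0))-J(w(t))\big). \tag{5.1}$$

*(c) If $\tau>\tau^*$, there is a smooth network satisfying assumption 1 such that, for Lebesgue almost every initial state, $J(w(t))$ does not converge and $\nabla J(w(t))\not\to0$. It has one weight, $\Omega=\mathbb R^2$ with the Euclidean norm, and bounded $D_xf$ and $D_w^2f$. Its objective is strictly convex with a nondegenerate minimum.*

**Proof of (a) and (b).** Part (a) is theorem 1 with $K=PS$. For (b), let $r=\tau/\tau^*\le1$. Since $\frac d{dt}J(w)=-h\cdot h^*$, proposition 3 gives
$$\begin{aligned}2\big(J(w(0))-J(w(t))\big)&=[h^*]_t^2+[h]_t^2-[h-h^*]_t^2\\&\ge[h^*]_t^2+(1-r^2)[h]_t^2-c .\end{aligned}$$
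As $J$ is bounded below, condition 4.1 follows. For an equilibrated start, $c=0$ and $[h^*]_t\le(1+r)[h]_t$. The last line is then at least $2[h^*]_t^2/(1+r)$. ∎

The exact gradient flow satisfies relation 5.1 with factor one. The guarantee therefore loses at most a factor of two all the way up to the threshold.

The descent condition is more demanding, and it does involve the curvature in the weights. Suppose $\|D_w^2f\|\le L_{ww}$, with $L_{ww}>0$. For $0<\alpha<1$, define
$$\Lambda(p)=Qp^2+2Rp+YL_{ww},$$
$$\tau_\alpha=\max\Big\{\frac{\beta-b/p}{\Lambda(p)}\;:\;p\ge P,\ (1-\alpha)\Lambda(p)\le\Lambda(P)\Big\}. \tag{5.2}$$

**Theorem 3.** *Use fixed rates. Let $p$ attain the maximum in equation 5.2, and put $q=p(Qp+R)/b$.*

*(a) If $\tau\le\tau_\alpha$, the descent condition holds for every trajectory that starts in the set*
$$\|y\|_*\le Y,\qquad \|f\|\le\tau p|h|,\qquad \|e\|_*\le\tau q|h|. \tag{5.3}$$

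*(b) If $\tau>\tau_\alpha$, there is a smooth network obeying all seven bounds for which the descent condition fails from some equilibrated start, and from all states near that start.*

The set 5.3 contains every equilibrated state. When $h^*\neq0$, a finite warm-up from $y=0$ with frozen weights reaches it. The proof of (a) refines the invariant set argument of Flynn (2015, theorem 3).

**Proof of (a).** The bound on $y$ persists by proposition 2. Let
$$A_1=(\|\dot x\|-p|\dot w|)_+,\qquad A_2=(\|\dot y\|_*-q|\dot w|)_+ .$$
Both vanish initially. Differentiating $\dot w=h$ gives
$$|\ddot w|\le b\|\dot y\|_*+R\|\dot x\|+YL_{ww}|\dot w|\le\Lambda(p)|\dot w|+RA_1+bA_2 .$$
Where $A_1>0$ and where $A_2>0$, respectively, inequalities 3.3 and 3.4 yield
$$\begin{aligned}\tau\dot A_1&\le p\big(\tau\Lambda(p)-\beta+b/p\big)|\dot w|+\tau p(RA_1+bA_2),\\ \tau\dot A_2&\le q\big(\tau\Lambda(p)-\beta+b/p\big)|\dot w|+QA_1+\tau q(RA_1+bA_2).\end{aligned}$$
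The coefficients of $|\dot w|$ are nonpositive. Gronwall's inequality gives $A_1=A_2=0$ for all time, so the set 5.3 is invariant. On this set, inequality 3.2 and $\tau p/\beta\le(p-P)/\Lambda(p)$ give
$$|h-h^*|\le\frac{\tau p}\beta\big(Q(p+P)+2R\big)|h|\le\frac{\Lambda(p)-\Lambda(P)}{\Lambda(p)}|h|\le\alpha|h|.\qquad∎$$

Note that $\tau_\alpha\le\beta/(YL_{ww})$, while $\tau^*$ is independent of $L_{ww}$. Any convergence proof that passes through the descent condition must therefore lose an unbounded factor.

Both thresholds require knowledge of the constants. Adaptive rates do not.

**Theorem 4.** *Under assumption 1, with adaptive rates, every trajectory is successful for every $\tau>0$. Each $\theta_k$ increases to a finite limit $\theta_k^\infty$. For an equilibrated start, with $r=\tau/\tau^*$,*
$$\sum_k(\theta_k^\infty-r)^2\le\sum_k(\theta_k(0)-r)^2+2\big(J(w(0))-\inf J\big).$$

**Proof.** The first two claims follow from theorem 1 and its proof, with $K=PS$. For an equilibrated start, integrate equation 4.3 over $[0,\infty)$. We have $\mathcal L(0)=J(w(0))$ and $\lim\mathcal L\ge\inf J$, and proposition 3 holds with $c=0$. Hence
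$$\sum_k\int_0^\infty(\theta_k-r)\dot\theta_k\le J(w(0))-\inf J.\qquad∎$$

The learning rates $1/\theta_k$ thus settle at positive values. No synapse needs to know the contraction rate, the norm, or the size of the network.

## 6 Necessity of the Timescales

The counterexamples must nearly attain the second-derivative bounds without spoiling the first-derivative bounds. A standard logarithmic cutoff, described in the appendix, allows this.

**Proposition 4.** *For any quadratic form $\psi_0$ and any $\delta>0$, there is a smooth compactly supported function $\chi$, equal to one near the origin, such that $\psi=\chi\psi_0$ satisfies*
$$|\psi|\le\delta,\qquad|\partial_i\psi|\le\delta,\qquad|\partial_i\partial_j\psi|\le|\partial_i\partial_j\psi_0|+\delta .$$

We call $\psi$ a *truncation* of $\psi_0$. Both thresholds are continuous in the constants. We may therefore increase $\beta$ and decrease the other bounds slightly while keeping $\tau$ above the threshold. It then suffices to meet the new bounds up to $O(\delta)$, and we use the same letters for them.

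Choose a smooth function $\ell$, bounded below, with $0\le\ell'\le1$, $|\ell''|\le\delta$, and $\ell(\zeta)=\zeta$ for $\zeta\ge-1$. Let $\gamma$ be a truncation of $L_g\xi^2/2$. Our networks have state $x=(\xi,\zeta)$ and the form
$$f=\big(-\beta\xi+bw,\ -\beta\zeta+\psi(\xi,w)+\nu(w)\big),\qquad g=\gamma(\xi)+G\ell(\zeta). \tag{6.1}$$
In both constructions, $x=0$, $w=0$, $y=(0,-Y)$ is an equilibrium. The linearized equations for $\zeta$ and $y_2$ decouple from the rest. With $u=-y_1$, the others read
$$\tau\dot\xi=-\beta\xi+bw,\qquad\tau\dot u=-\beta u+Q\xi+Rw,\qquad\dot w=-bu-R\xi-Uw, \tag{6.2}$$
where $U=Y(\partial_w^2\psi(0)+\nu''(0))$. A number $s\neq-\beta/\tau$ is an eigenvalue exactly when
$$s+\Phi(s)+U=0,\qquad\Phi(s)=\frac{Qb^2}{(\beta+\tau s)^2}+\frac{2Rb}{\beta+\tau s}. \tag{6.3}$$

**Proof of Theorem 2(c).** We have $\Phi'(0)=-2\tau PS<-1$. Fix $s>0$ so small that
$$H:=\Phi(0)-\Phi(s)-s>0 .$$
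Let $\psi$ be a truncation of $L_{xx}\xi^2/2+L_{xw}\xi w$, and put
$$J_0(w)=\gamma(Pw)+Y\psi(Pw,w),\qquad J_1(w)=H\delta^2\Big(\sqrt{1+w^2/\delta^2}-1\Big),$$
$$\nu=(J_1-J_0)/Y .$$
Then $\nu'=O(\delta)$ and $\nu''$ is bounded. So assumption 1 holds up to $O(\delta)$, and $D_xf$ and $D_w^2f$ are bounded.

The network equilibrium is $\xi^*=Pw$, $\zeta^*=(J_1(w)-\gamma(Pw))/G$. For small $\delta$ we have $\zeta^*>-1$, and hence $J=J_1$. This function is strictly convex, with $J'(0)=0$ and $J''(0)=H$. Since $J_0''(0)=\Phi(0)$, we get $U=H-\Phi(0)$. By equation 6.3, the positive number $s$ is an eigenvalue.

Suppose $J'(w(t))\to0$. Then $w(t)\to0$. If instead $J(w(t))$ converges, then $|w(t)|$ converges, and so does $w(t)$ by continuity. In either case the equations for $\xi,\zeta,y_2,y_1$, taken in this order, are stable scalar linear equations with convergent forcing. The whole state therefore converges. Its limit is an equilibrium, and the only equilibrium is the one with $w=0$.

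We use the following result (Lee et al., 2019, theorem 2). For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Applying it to the time-one map of system 2.1 completes the proof. ∎

The second converse adapts an argument from the oscillation theory of delay equations (Győri & Ladas, 1991).

**Proof of Theorem 3(b).** Take $\nu=0$, and let $\psi$ be a truncation of $L_{xx}\xi^2/2+L_{xw}\xi w+L_{ww}w^2/2$. Thus $U=YL_{ww}$. From an equilibrated start, $|\zeta|\le\delta/\beta<1$ and $y_2=-Y$ for all time. Near the origin, equations 6.2 then hold exactly, and $h^*=-\Lambda(P)w$.

It suffices to show that this linear system, equilibrated at some $w(0)<0$, violates condition 4.2 at a finite time. Scaling down $w(0)$ keeps the trajectory in the linear region until then, and a strict violation persists for nearby initial states.

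Suppose there is no violation, and write $v=\dot w$. Then
$$\frac{\Lambda(P)}{1+\alpha}|w|\le|v|\le\lambda_\alpha|w|,\qquad\lambda_\alpha:=\frac{\Lambda(P)}{1-\alpha}.$$
Hence $|w(t)|\ge|w(0)|e^{-\lambda_\alpha t}$. As $v(0)>0$, it follows that $v(t)$ is at least a positive multiple of $e^{-\lambda_\alpha t}$. Differentiating equations 6.2 and using $\dot\xi(0)=\dot u(0)=0$ gives
$$-\dot v(t)=Uv(t)+\int_0^t\phi(t')v(t-t')\,dt',\qquad\phi(t)=\Big(\frac{Qb^2t}{\tau^2}+\frac{2Rb}\tau\Big)e^{-\beta t/\tau}.$$
Let $\lambda=\liminf_{t\to\infty}(-\dot v/v)$, so that $0<U\le\lambda\le\lambda_\alpha$. For each fixed $t'$, we have $\liminf_t v(t-t')/v(t)\ge e^{\lambda t'}$. Dividing by $v(t)$ and applying Fatou's lemma gives
$$\lambda\ge U+\int_0^\infty\phi(t')e^{\lambda t'}\,dt' .$$
Therefore $\tau\lambda<\beta$ and $\lambda\ge\Lambda(p')$, where $p'=b/(\beta-\tau\lambda)\ge P$. This $p'$ is feasible in equation 5.2. It follows that $\tau=(\beta-b/p')/\lambda\le\tau_\alpha$, a contradiction. ∎

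One may ask whether prescribing a small $L_{ww}$ would permit a much larger timescale in theorem 2. It would not, as we show in the appendix.

**Proposition 5.** *If $\tau>10\tau^*$, then for every $L_{ww}>0$ the failure in theorem 2(c) occurs in a three-neuron network that satisfies assumption 1 in the maximum norm and has $\|D_w^2f\|\le L_{ww}$.*

## 7 Neural Networks

For a specific architecture, theorem 1 can give more than the worst-case threshold. Let $\sigma=\tanh$ and $\Omega=[-1,1]^n$, and consider
$$f=-x+\sigma(u),\qquad u=\omega x+\rho,\qquad g=\tfrac12|x-d|^2,\qquad d\in\Omega. \tag{7.1}$$
Fix $0<\beta<1$ and numbers $a_{ij}\ge0$ such that, at every node $i$,
$$\sum_ja_{ij}\le1-\beta,\qquad\sum_ja_{ji}\le1-\beta. \tag{7.2}$$
Each connection is either frozen with $|\omega_{ij}|\le a_{ij}$ or trained as $\omega_{ij}=a_{ij}\sigma(w_{ij})$, following Flynn (2015, example 3). Each $\rho_i$ is either frozen or is itself a coordinate of $w$. Self-connections are allowed.

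Conditions 7.2 are local. On any graph, they are met by giving the edge from $j$ to $i$ the bound $(1-\beta)/\max\{\mathrm{in}(i),\mathrm{out}(j)\}$, where $\mathrm{in}$ and $\mathrm{out}$ denote degrees. They imply $\|\omega\|_2\le1-\beta$. Assumption 1 therefore holds in the Euclidean norm, and $D_w^2f$ is bounded. However, $G$ is of order $\sqrt n$, so the uniform derivative bounds give only $\tau^*$ of order $\beta^4/\sqrt n$.

**Theorem 5.** *Consider networks of the form 7.1 and 7.2 with fixed rates.*

*(a) If $\tau\le\beta^{7/2}/22$, then for every $n$, every trajectory is successful and $\nabla J(w(t))\to0$.*

*(b) For every sufficiently small $\beta$, there are a two-neuron network and a $\tau<76\beta^{7/2}$ that admit a periodic trajectory with $\nabla J(w(t))\not\to0$.*

The gain in the exponent arises because a neuron with large curvature also dissipates more. Since $0<\sigma'\le1$,
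$$(\sigma'')^2=4(\sigma')^2(1-\sigma')\le2\big(1-(\sigma')^2\big), \tag{7.3}$$
an inequality of the type studied by Glaeser (1963).

**Proof of (a).** Let $D=\mathrm{diag}(\sigma'(u_i))$ and $Z^2=|\dot u|^2-|D\dot u|^2$, with $Z\ge0$. The Cauchy–Schwarz inequality, applied to each row and to each column, gives
$$|\dot\omega x+\dot\rho|\le\sqrt2\,|\dot w|,\qquad|yD\dot\omega|\le\|y\|_\infty|\dot w| .$$
Thus $|\dot u|\le(1-\beta)|\dot x|+\sqrt2|\dot w|$. By convexity, $|\dot u|^2\le(1-\beta)|\dot x|^2+2|\dot w|^2/\beta$. From $\tau\ddot x=-\dot x+D\dot u$ we obtain
$$\tau\tfrac d{dt}|\dot x|^2\le-|\dot x|^2+|D\dot u|^2\le-\beta|\dot x|^2-Z^2+\frac2\beta|\dot w|^2 .$$
Integration yields
$$[\dot x]_t\le\sqrt2\,\beta^{-1}[\dot w]_t+c,\qquad[Z]_t\le\sqrt2\,\beta^{-1/2}[\dot w]_t+c. \tag{7.4}$$

The adjoint equation is $\tau\dot y=-y+yD\omega-(x-d)^T$. The column sums in conditions 7.2 and inequality 3.1 give $\|y\|_\infty\le2/\beta+ce^{-\beta t/\tau}$. Differentiating the adjoint equation,
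$$\tau\ddot y=\dot y(-I+D\omega)+F,\qquad F=y\dot D\omega+yD\dot\omega-\dot x^T .$$
Inequality 7.3 implies $|y\dot D|\le\sqrt2\|y\|_\infty Z$. Since $Z$ and $\dot w$ are bounded,
$$|F|\le\frac2\beta\big(\sqrt2Z+|\dot w|\big)+|\dot x|+ce^{-\beta t/\tau}.$$
Inequalities 3.1 and 7.4, with Young's inequality, now give
$$[\dot y]_t\le\beta^{-1}[F]_t+c\le(6+\sqrt2)\beta^{-5/2}[\dot w]_t+c .$$
Because $\sqrt2(6+\sqrt2)<10.5$, the terms linear in $[\dot w]_t$ can be absorbed to give
$$\int_0^t|\dot y\dot x|\le[\dot y]_t[\dot x]_t\le10.5\,\beta^{-7/2}[\dot w]_t^2+c .$$
Theorem 1 applies, since $2\tau K\le21/22$. ∎

**Proof of (b).** Take
$$u_1=(1-2\beta)x_1+w,\qquad u_2=\beta x_1+(1-2\beta)x_2+\rho_2,$$
with $\rho_2$ chosen so that $x^*(0)=(0,\sqrt\beta)$. Conditions 7.2 hold. Put
$$\eta=3-2\beta,\qquad \bar y=\frac{1-\sqrt\beta}{\beta\eta},\qquad d=\big(-\beta(1-\beta)\bar y,\ 1\big)\in\Omega .$$
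At $(x^*(0),0)$,
$$D_xf=\begin{pmatrix}-2\beta&0\\ \beta(1-\beta)&-\beta\eta\end{pmatrix},\qquad D_wf=\begin{pmatrix}1\\0\end{pmatrix}.$$
Hence $y^*(0)=(0,\bar y)$ and $h^*=0$. This point is an equilibrium of system 2.1 for every $\tau$.

There, the second derivatives of $\mathcal L$ in $(x,w)$ vanish except for
$$D_x^2\mathcal L=I+\kappa aa^T,\qquad a=(\beta,1-2\beta)^T,\qquad\kappa=2\sqrt\beta(1-\beta)\bar y .$$
Up to a constant factor, the characteristic polynomial of the linearization is
$$\det(\tau sI-D_xf)^2\,\big(s+\pi^T(I+\kappa aa^T)\pi\big),\qquad\pi=(\tau sI-D_xf)^{-1}D_wf .$$
Also, $J''(0)$ is the value of $\pi^T(I+\kappa aa^T)\pi$ at $s=0$, which is positive.

Substitute $\tau=T\beta^{7/2}$ and $\tau s=\beta\lambda$. The polynomial becomes a multiple of
$$\lambda(\lambda+2)^2(\lambda+\eta)^2+T\sqrt\beta\Big[(\lambda+\eta)^2+(1-\beta)^2+\kappa\big(\beta(\lambda+\eta)+(1-2\beta)(1-\beta)\big)^2\Big].$$
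As $\beta\to0$, we have $\sqrt\beta\,\kappa\to2/3$. The coefficients, which are affine in $T$, converge to those of
$$\Pi(\lambda)+\tfrac23T,\qquad\Pi(\lambda)=\lambda(\lambda+2)^2(\lambda+3)^2 .$$

Since $\Pi(\pm i)=-50$, the limit has roots $\pm i$ at $T=75$. It has no others on the imaginary axis, where $|\Pi(\lambda)|$ increases strictly with $|\lambda|$. Moreover, $\mathrm{Re}\,(\Pi'/\Pi)(i)=7/5$. The roots $\pm i$ are therefore simple, and $d\lambda/dT=\Pi/(T\Pi')$ has positive real part there. By the implicit function theorem, for small $\beta$ a crossing with the same properties occurs at a value $T_\beta$, and $T_\beta\to75$.

We now use the Hopf bifurcation theorem (see Crandall & Rabinowitz, 1977). If a simple conjugate pair of eigenvalues in a smooth family crosses the imaginary axis transversally, with no other eigenvalue on the axis, then nonconstant periodic orbits exist arbitrarily near the equilibrium, at parameters arbitrarily near the crossing. On such an orbit $w$ is nonconstant, since otherwise contraction would force $z$ to be constant too. The critical point $w=0$ is isolated, so on a small orbit $J'(w(t))$ is periodic and not identically zero. ∎

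## 8 Conclusion

Convergence of learning and accuracy of the gradient estimate are governed by different timescales, $\tau^*$ and $\tau_\alpha$. Both are exact over the classes of networks defined by their derivative bounds, although an individual network may tolerate more. Tanh networks with local weight bounds do tolerate more, with a threshold of order $\beta^{7/2}$ at every size. When the bounds are unknown, the synapses can establish the separation themselves.

Two constants remain undetermined. If $L_{ww}$ is prescribed in addition to the six bounds, we locate the convergence threshold only between $\tau^*$ and $10\tau^*$. For tanh networks, we determine the exponent but not its coefficient. Exact thresholds for discrete time and for noisy neurons are also left open.

## Appendix

**Proof of Proposition 1.** We have $f(x,w)=\bar A(x-x^*)$, where $\bar A$ is the average of $D_xf$ over the segment from $x^*$ to $x$. Convexity gives $\mu(\bar A)\le-\beta$, and the first bound follows. Likewise, $y^*D_xf=D_xg$ at $x^*$ gives $\|y^*\|_*\le Y$.

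The map $x\mapsto e(x,y^*,w)$ is therefore $Q$-Lipschitz, and it vanishes at $x^*$. The second bound follows from
$$(y-y^*)D_xf(x,w)=e(x,y,w)-e(x,y^*,w).$$
Substituting both bounds into $|h-h^*|\le b\|y-y^*\|_*+R\|x-x^*\|$ gives inequality 3.2.

At the state $(z^*(w'),w)$, we have $\|f\|\le b|w-w'|$ and $\|e\|_*\le R|w-w'|$. If $\|D_w^2f\|\le L_{ww}$, the value of $h$ there differs from $h^*(w')$ by at most $YL_{ww}|w-w'|$. Inequality 3.2 then shows that $h^*$ is Lipschitz. ∎

**Proof of Proposition 2.** On the maximal interval of existence, inequality 3.1 gives
$$\|y\|_*\le Y+(\|y(0)\|_*-Y)_+e^{-\beta t/\tau}.$$
So $h$ is bounded, and so is $\dot w$, because $\theta_k\ge\theta_k(0)$. Differentiating system 2.1,
$$\tau\ddot x=D_xf\,\dot x+D_wf\,\dot w,$$
$$\tau\ddot y=\dot yD_xf+(yD_x^2f-D_x^2g)\dot x+(yD^2_{xw}f)\dot w .$$
Applying inequality 3.1 to the first equation proves inequality 3.3 and bounds $\dot x$. Applying it to the second proves inequality 3.4 and bounds $\dot y$. All variables grow at most linearly, so the solution is global. ∎

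**Proof of Proposition 4.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For $0<\epsilon\le1$, set $\chi(v)=\chi_0(\epsilon\log|v|)$ and $\chi(0)=1$. The support lies in $|v|\le e^{-1/\epsilon}$, and
$$|\nabla\chi|=O(\epsilon/|v|),\qquad|\nabla^2\chi|=O(\epsilon/|v|^2).$$
By the product rule, $\psi$ and $\nabla\psi$ tend uniformly to zero with $\epsilon$, and $\partial_i\partial_j\psi=\chi\,\partial_i\partial_j\psi_0+O(\epsilon)$. Take $\epsilon$ small. ∎

**Proof of Proposition 5.** In equation 6.1, replace $\xi$ by two neurons with dynamics $-i\beta\xi_i+bw$, for $i=1,2$. Let $\psi_1(\xi)$ and $\psi_2(\xi,w)$ be truncations of $(\xi_1^2-4\xi_2^2)/10$ and $(\xi_1-2\xi_2)w/3$. Set
$$\psi=L_{xx}\psi_1+L_{xw}\psi_2,\qquad\gamma=L_g\psi_1,\qquad\nu=J_1/Y,$$
with $J_1$ as in section 6 and $H$ to be chosen. Summing absolute values of partial derivatives shows that assumption 1 holds in the maximum norm up to $O(\delta)$. Also, $\|D_w^2f\|\le H/Y+O(\delta)$.

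Both truncations vanish at $\xi^*=(Pw,Pw/2)$, so $J=J_1$. The eigenvalue equation is $s+\Phi(s)+H=0$, where now
$$\Phi(s)=\frac Q5(\pi_1^2-4\pi_2^2)+\frac{2R}3(\pi_1-2\pi_2),\qquad\pi_i=\frac b{i\beta+\tau s}\quad(i=1,2).$$
Here $\Phi(0)=0$ and
$$\Phi'(0)=-\tau\Big(\frac{Qb^2}{5\beta^3}+\frac{Rb}{3\beta^2}\Big)\le-\frac\tau{10\tau^*}<-1 .$$
For small $s>0$, the number $H=-s-\Phi(s)$ is positive and as small as we wish. With this choice $s$ is an eigenvalue, and the proof of theorem 2(c) applies. ∎
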